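# Characterization of Strong Stability of Stationary Solutions in Banach Spaces, with Algebraic Criteria for Programs of Legendre Type in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study Kojima's strong stability for the problem of minimizing $f(x)$ subject to $x\in K$ and $h(x)\in Q$. Here $K$ and $Q$ are closed convex subsets of arbitrary real Banach spaces, and $f,h$ have locally Lipschitz derivatives.

First, we prove that a stationary solution is strongly stable if and only if either its KKT system is strongly regular, or Robinson's condition and a uniform growth condition hold. No constraint qualification, local optimality, reflexivity or compactness is assumed.

Secondly, we treat $C^2$ programs in Hilbert space with finitely many equality constraints whose Lagrangian Hessians are Legendre forms. We express strong regularity through a Brouwer degree and the determinants of finite symmetric matrices and, under Robinson's condition, uniform growth through their inertia. This extends Matsumoto's coherent orientation criterion, which was proved in $\mathbb R^n$ under LICQ, a regular boundary condition and semismoothness.

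Thirdly, within this class, we consider pointwise convex constraints in $L^2$ of a finite nonatomic measure, with Hessians that are compact perturbations of the identity. The sign and degree conditions then disappear: strong regularity is equivalent to nonsingularity of all KKT operators built from pointwise Clarke Jacobians. That equivalence is false in $\mathbb R^3$.

**Key words.**

Strong stability, Stationary solution, Banach space, Strong regularity, Coherent orientation, Generalized Jacobian, Variational principle

## 1 Introduction.

This report is concerned with the program

$$\mathbf{Pro}(f,h)\quad\left\|\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in K,\quad h(x)\in Q,\end{array}\right.$$

where $X,Y$ are real Banach spaces, $K\subset X$ and $Q\subset Y$ are closed and convex, $f:X\to\mathbb R$ and $h:X\to Y$. A stationary solution is strongly stable in the sense of Kojima [14] if every $C^2$-close program has exactly one stationary solution in a fixed ball around it, and that solution tends to the given one as the perturbation vanishes. The solution need not be a minimizer, and its multiplier need not be unique.

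For classical programs in $\mathbb R^n$, Kojima found two criteria. Under LICQ, certain determinants must have a common sign. Under the Mangasarian–Fromovitz condition without LICQ, a strong second-order condition must hold for every multiplier. Günzel and Jongen [10] showed that the Mangasarian–Fromovitz condition is necessary. Analogues for smooth semi-infinite programs are in [24], [7].

Matsumoto [17, Theorem 4.6] extended the first criterion to a closed convex $K\subset\mathbb R^n$, with $Q=\{0\}\subset\mathbb R^\ell$. He assumed LICQ, a regular boundary condition and semismoothness of the projector onto $K$. He proved that strong stability is then equivalent to Lipschitz invertibility of the normal map, and to coherent orientation of its B-subderivative at an isolated solution. The proof uses Gowda's inverse function theorem [9].

For local minimizers, relations among stability, uniform growth and Robinson's strong regularity [22] are developed in [2, Section 5.1], and in finite dimensions in [25], [1], [8]. At arbitrary points in $\mathbb R^n$, Ma and Sun [16] proved that the Aubin property implies strong regularity for $C^2$-cone reducible sets, but not for all convex sets. Ouyang and Milzarek [18] described the obstruction for definable data.

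Our aim is a characterization at every stationary solution in infinite dimensions. Invariance of domain, degree theory and Rademacher's theorem are not available in that generality. The main new step, Proposition 3.4, applies Ekeland's principle to the critical value as a function of a rank-one perturbation of $Dh$.

In section 2,

- we state the definitions and record consequences of Robinson's condition.

In section 3,

- we prove that strong stability implies Robinson's condition; and
- we derive three estimates for nearby programs.

In section 4,

- we prove the characterization in Banach spaces (Theorem 4.3).

In section 5, for $C^2$ programs in Hilbert space with finitely many equalities and Legendre Hessians,

- we turn it into a criterion on finite matrices (Theorem 5.4); and
- we recover [17, Theorem 4.6(i)] without semismoothness.

In section 6, for such programs with pointwise constraints in a nonatomic $L^2$ space and Hessians of the form identity plus compact,

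- we give a criterion with no sign or degree condition (Theorem 6.2).

## 2 Preliminaries.

We fix data $\bar d=(\bar f,\bar h)$ with locally Lipschitz Fréchet derivatives, and a stationary solution $\bar x$ of $\mathbf{Pro}(\bar d)$ as defined below. We use the following notation.

| Symbol | Meaning |
|---|---|
| $B_r(x)$ | the closed ball with center $x$ and radius $r$ |
| $N_K(x)$ | the normal cone of $K$ at $x$, empty if $x\notin K$ |
| $A$ | $D\bar h(\bar x)$ |
| $\mathcal F$ | the set of $d=(f,h)$ such that $d-\bar d$ is $C^2$ |
| $\Vert d-d'\Vert_\delta$ | the supremum on $B_\delta(\bar x)$ of the norms of $d-d'$ and its first two derivatives |
| $L(x,\lambda;d)$ | $f(x)+\langle\lambda,h(x)\rangle$, with $d$ omitted when $d=\bar d$ |
| $d[p,y]$ | $(f-\langle p,\cdot-\bar x\rangle,\ h-y)$ |

**Definition 2.1.** For $d\in\mathcal F$, let $\Gamma(d)$ be the set of quadruples $a=(x_a,\lambda_a,p_a,y_a)\in X\times Y^*\times X^*\times Y$ with

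$$p_a-D_xL(x_a,\lambda_a;d)\in N_K(x_a),\qquad \lambda_a\in N_Q(h(x_a)-y_a).$$

If $(x,\lambda,0,0)\in\Gamma(d)$, then $x$ is a *stationary solution* of $d$ with *multiplier* $\lambda$. We put $|a|=\|x_a-\bar x\|+\|p_a\|+\|y_a\|$, which does not involve $\lambda_a$.

**Definition 2.2.** (see [14], [17]) The point $\bar x$ is *strongly stable* if there are $\delta,\eta>0$ such that each $d$ in $\mathcal V=\{d\in\mathcal F:\|d-\bar d\|_\delta<\eta\}$ has exactly one stationary solution $x(d)$ in $B_\delta(\bar x)$, and $x(d)\to\bar x$ as $\|d-\bar d\|_\delta\to0$.

A *feasible pair* of $d$ is a pair $b=(x_b,y_b)$ with $x_b\in K$ and $h(x_b)-y_b\in Q$. Each element of $\Gamma(d)$ gives one. We write $\Delta x=x_b-x_a$, and similarly $\Delta\lambda,\Delta p,\Delta y$. For $a\in\Gamma(d)$ and a feasible pair $b$, put

$$\mathcal E(a,b)=f(x_b)-f(x_a)-\langle p_a,\Delta x\rangle+\langle\lambda_a,\Delta y\rangle .$$

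For $a,b\in\Gamma(d)$, put

$$[a,b]=\mathcal E(a,b)+\mathcal E(b,a)=\langle\Delta p,\Delta x\rangle-\langle\Delta\lambda,\Delta y\rangle .$$

Given $a\in\Gamma(d)$ and a bounded linear map $E:X\to Y$, define

$$\begin{aligned}d^{a,E}&=\big(f-\langle p_a+E^*\lambda_a,\cdot-x_a\rangle,\ h-y_a+E(\cdot-x_a)\big),\\ b^E&=(x_b,\ \lambda_b,\ \Delta p+E^*\Delta\lambda,\ \Delta y+E\Delta x).\end{aligned}\tag{1}$$

Substitution shows that $b\mapsto b^E$ maps $\Gamma(d)$ into $\Gamma(d^{a,E})$, acts likewise on feasible pairs, and preserves $\mathcal E(a,b)$. Note that $a^E=(x_a,\lambda_a,0,0)$.

**Condition 2.3 (R).** $0\in\operatorname{int}\big(\bar h(\bar x)+A(K-\bar x)-Q\big)$.

**Condition 2.4 (SR).** *There are a multiplier $\bar\lambda$ of $\bar x$ and $\varrho>0$ such that, for all small $(p,y)$, exactly one pair $(x,\lambda)=\Sigma(p,y)$ in $B_\varrho(\bar x)\times B_\varrho(\bar\lambda)$ satisfies $(x,\lambda,p,y)\in\Gamma(\bar d)$, and $\Sigma$ is Lipschitz.*

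**Condition 2.5 (UG).** *There are $c,r,\delta_1>0$ such that*

$$\mathcal E(a,b)+r\|\Delta y\|^2\ge c\|\Delta x\|^2$$

*for all $a\in\Gamma(\bar d)$ with $|a|\le\delta_1$ and all feasible pairs $b$ of $\bar d$ with $x_b\in B_{\delta_1}(\bar x)$.*

The first two are Robinson's constraint qualification and strong regularity. The third is modeled on Rockafellar's strong variational sufficiency [23], imposed for all multipliers at once. It makes $\bar x$ a strict local minimizer.

**Fact 2.6.** (see [19] for (i), (ii), and [21] for (iii))

(i) *(Ekeland) Let $F$ be continuous and bounded below on a complete metric space, $F(x)\le\inf F+\alpha$, and $\alpha,t>0$. Then some $z$ within $t$ of $x$ has $F(z)\le F(x)$ and minimizes $F+(\alpha/t)\operatorname{dist}(\cdot,z)$.*

(ii) *(Brøndsted–Rockafellar) Let $C$ be closed and convex, $x\in C$, and $\langle v,\cdot-x\rangle\le\alpha^2$ on $C$. Then there are $x'\in C$ and $v'\in N_C(x')$ within $\alpha$ of $x$ and $v$.*

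(iii) *(Robinson–Ursescu) Put $\bar q=\bar h(\bar x)$ and $\mathcal R=\bar q+A\big((K\cap B_1(\bar x))-\bar x\big)-(Q\cap B_1(\bar q))$. Then (R), $0\in\operatorname{int}\mathcal R$ and $0\in\operatorname{int}\operatorname{cl}\mathcal R$ are equivalent.*

For a constant $M$, we introduce the penalty function and its convex model

$$\begin{aligned}\Phi_d(z)&=f(z)+M\operatorname{dist}(h(z),Q),\\ \widehat\Phi_x(z)&=f(x)+Df(x)(z-x)+M\operatorname{dist}\big(h(x)+Dh(x)(z-x),Q\big).\end{aligned}$$

**Lemma 2.7.** *Assume (R). There are $\delta_0\in(0,1)$ and $M,\Theta\ge1$ such that the following hold whenever $\delta\le\delta_0$, the data satisfy $\|d-\bar d\|_\delta\le\delta_0$, all primal points lie in $B_\delta(\bar x)$, and $p,y,p_a,y_a$ have norm at most $\delta_0$.*

(i) *If $p-D_xL(x,\lambda;d)\in N_K(x)$ and $\langle\lambda,q-h(x)+y\rangle\le0$ for all $q\in Q$, then $\|\lambda\|<M$.*

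(ii) *We have $|\Phi_d(z)-\widehat\Phi_x(z)|\le\Theta\|z-x\|^2$ and $\mathcal E(a,b)\ge-\Theta\|\Delta x\|^2$. If $x$ is stationary for $d$, then $\Phi_d(z)\ge\Phi_d(x)-\Theta\|z-x\|^2$ for $z\in K$.*

(iii) *If $\sigma\le\delta_0$ and $x\in\operatorname{int}B_\delta(\bar x)$ locally minimizes $\Phi_d+\sigma\|\cdot-x\|$ on $K$, then some $(x,\lambda,p,0)\in\Gamma(d)$ has $\|p\|\le\sigma$.*

(iv) *If $d_j\to d$, $x_j\to x$, and $\lambda_j$ is a multiplier of $x_j$ for $d_j$, then $(\lambda_j)$ has weak-star cluster points, and each is a multiplier of $x$ for $d$.*

*Proof:* (i): Let $B_\gamma(0)\subset\mathcal R$. Choose $x'\in K\cap B_1(\bar x)$ and $q'\in Q$ with $\langle\lambda,\bar q+A(x'-\bar x)-q'\rangle\le-\gamma\|\lambda\|/2$. For small $\delta_0$,

$$-\tfrac\gamma4\|\lambda\|\ge\langle\lambda,h(x)-y+Dh(x)(x'-x)-q'\rangle\ge\langle p-Df(x),x'-x\rangle .$$

The right side is uniformly bounded.

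(ii): The normal cone inclusions give

$$\mathcal E(a,b)\ge L(x_b,\lambda_a;d)-L(x_a,\lambda_a;d)-D_xL(x_a,\lambda_a;d)\Delta x.\tag{2}$$

The first two claims now follow from Taylor's estimate. For the third, take $b=(z,h(z)-q)$ and the infimum over $q\in Q$.

(iii): The convex function $\widehat\Phi_x+\sigma\|\cdot-x\|$ has the same directional derivatives at $x$, so $x$ minimizes it on $K$. Convex calculus gives $\|p\|\le\sigma$ and $\lambda$ with $p-D_xL(x,\lambda;d)\in N_K(x)$ and

$$\langle\lambda,q-h(x)\rangle\le-M\operatorname{dist}(h(x),Q)\qquad(q\in Q).$$

By (i), $\|\lambda\|<M$, which forces $h(x)\in Q$.

(iv): The $\lambda_j$ are bounded by (i). In the inequalities defining stationarity, they are paired with norm convergent vectors. ∎

## 3 Perturbation Estimates at a Strongly Stable Solution.

In this section $\bar x$ is strongly stable, and $\delta,\mathcal V,x(d)$ are as in Definition 2.2.

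**Lemma 3.1.** *The map $d\mapsto x(d)$ is continuous on $\mathcal V$.*

*Proof:* Suppose that $d_j\to d\in\mathcal V$ and $\|x(d_j)-x(d)\|\ge r>0$. Take unit functionals $\xi_j$ with $\langle\xi_j,x(d_j)-x(d)\rangle\ge r$. Take a smooth $\theta:\mathbb R\to\mathbb R$ equal to $0$ below $r/3$ and to $1$ above $2r/3$. The data $d+\theta(\langle\xi_j,\cdot-x(d)\rangle)(d_j-d)$ converge to $d$, and both $x(d)$ and $x(d_j)$ are stationary for them. This contradicts uniqueness. ∎

**Proposition 3.2.** *Condition (R) holds.*

*Proof:* Suppose not. By Fact 2.6(iii) and separation, for each $\alpha\in(0,1/2)$ some unit $\mu\in Y^*$ satisfies $\mu\ge-\alpha^2$ on $\mathcal R$. Fact 2.6(ii) gives $x_0,q_0$, $v_0\in N_K(x_0)$ and $\mu_0\in N_Q(q_0)$ within $\alpha$ of $\bar x,\bar q,-A^*\mu,\mu$, respectively. Choose $e$ with $\langle\mu_0,e\rangle=1$ and $\|e\|\le2$, and set

$$h(x)=\bar h(x)+q_0-\bar h(x_0)-\langle D\bar h(x_0)^*\mu_0+v_0,\,x-x_0\rangle e .$$

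Fix $\alpha<\delta$ so small that $(\bar f,h)\in\mathcal V$. With $A_0=Dh(x_0)$, we have $h(x_0)=q_0$ and $A_0^*\mu_0+v_0=0$.

For small $p$, put $f=\bar f-\langle p,\cdot-\bar x\rangle$, $g=Df(x_0)$ and

$$h_{s,\sigma}(x)=h(x)+(s\langle g,x-x_0\rangle+\sigma)e .$$

If $s<0$, then $x_0$ is stationary for $(f,h_{s,0})$ with multiplier $\mu_0/|s|$. By Lemma 3.1, $x(f,h)=x_0$. Thus $-g$ belongs to one of the weak-star closed sets

$$\mathcal N_j=A_0^*\big(N_Q(q_0)\cap B_j(0)\big)+N_K(x_0),\qquad j=1,2,\dots$$

As $p$ varies, $g$ fills an open set. By Baire's theorem we can fix $p$, $j$ and $\beta>0$ with $B_\beta(-g)\subset\mathcal N_j$. Pairing this ball with $u\in K-x_0$ gives

$$\beta\|u\|\le\langle g,u\rangle+j\operatorname{dist}(q_0+A_0u,Q).\tag{3}$$

Fix $0<s<1/(2j)$ with $(f,h_{s,0})\in\mathcal V$. Let $\lambda\in B_j(0)$ be a multiplier of $x_0$ for $(f,h)$. Then $\lambda/(1-s\langle\lambda,e\rangle)$ is one for $(f,h_{s,0})$. Hence $u=x(f,h_{s,\sigma})-x_0\to0$ as $\sigma\downarrow0$.

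Put $\tau=s\langle g,u\rangle+\sigma$. Feasibility reads $q_0+A_0u+\tau e+o(\|u\|)\in Q$. Applying $\mu_0$ and using $\langle\mu_0,A_0u\rangle\ge0$, we get $\tau\le o(\|u\|)$. Since $1/s>2j$, (3) yields

$$\beta\|u\|\le\tau/s+2j|\tau|+o(\|u\|)\le o(\|u\|).$$

So $u=0$ for small $\sigma$. Then $\sigma=\tau\le0$, a contradiction. ∎

From now on we use Lemma 2.7 with radius $\min\{\delta,\delta_0\}$. The next proof produces two stationary solutions by a quadratic perturbation, a device familiar from [14], [13].

**Lemma 3.3.** *For every sufficiently small $\varepsilon>0$ the following holds. Let $\|d-\bar d\|_\delta\le\varepsilon$, and let $a,b\in\Gamma(d)$ satisfy $|a|,|b|\le\varepsilon$. If*

$$\|\Delta y\|\le\varepsilon\|\Delta x\|,\qquad\|\Delta p\|\le\varepsilon\max\{\|\Delta x\|,\|\Delta\lambda\|\},\tag{4}$$

*then $|[a,b]|\ge\varepsilon\|\Delta x\|^2$. Consequently, whether or not (4) holds,*

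$$\varepsilon^2\|\Delta x\|^2\le\max\{\|\Delta p\|^2,\ \|\Delta y\|^2,\ \varepsilon|[a,b]|\},\tag{5}$$

*and $\Delta y=0$ implies $\varepsilon\|\Delta x\|\le\|\Delta p\|$.*

*Proof:* Suppose that (4) holds and $|[a,b]|<\varepsilon\|u\|^2$, where $u=\Delta x$. Choose $u^*\in X^*$ with $\langle u^*,u\rangle=1$ and $\|u^*\|=1/\|u\|$. Put $\pi=\Delta p-\langle\Delta p,u\rangle u^*$, so that $\langle\pi,u\rangle=0$ and $\|\pi\|\le2\|\Delta p\|$.

If $\|\Delta\lambda\|\le\|u\|$, let $e=0$. Otherwise choose $e$ with $\langle\Delta\lambda,e\rangle=1$ and $\|e\|\le2/\|\Delta\lambda\|$. The operator $Ez=-\langle u^*,z\rangle\Delta y-\langle\pi,z\rangle e$ has norm at most $5\varepsilon$. Moreover $b^E=(x_b,\lambda_b,w,0)$, where

$$w=(1-\langle\Delta\lambda,e\rangle)\pi+[a,b]u^*,\qquad\|w\|\le3\varepsilon\|u\|.$$

The quadratic form $k(z)=\langle w,z\rangle\langle u^*,z\rangle-\frac12\langle w,u\rangle\langle u^*,z\rangle^2$ satisfies $Dk(u)=w$ and $\|D^2k\|\le9\varepsilon$. Subtract $k(\cdot-x_a)$ from the objective of $d^{a,E}$. Both $x_a$ and $x_b$ are stationary for the resulting data. Since $\|\lambda_a\|<M$, these data lie within $O(\varepsilon)$ of $\bar d$, which contradicts uniqueness for small $\varepsilon$. ∎

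We fix such an $\varepsilon<\min\{\delta,\delta_0,\eta\}$. The next estimate improves Lemma 2.7(ii) when two multipliers are far apart.

**Proposition 3.4.** *There are $N,\varepsilon_1>0$ such that, for $a,b\in\Gamma(\bar d)$ with $|a|,|b|\le\varepsilon_1$, $\Delta\lambda\ne0$ and $\|\Delta p\|\le\varepsilon_1\|\Delta\lambda\|$,*

$$\mathcal E(a,b)\ge-N\Big(\|\Delta y\|+\frac{2\|\Delta p\|\,\|\Delta x\|}{\|\Delta\lambda\|}\Big)^2 .$$

*Proof:* **Step 1: a family of programs.** Choose $e'$ with $\langle\Delta\lambda,e'\rangle=1$ and $\|e'\|\le2/\|\Delta\lambda\|$. Let $Ez=-\langle\Delta p,z\rangle e'$ and $d=(f,h)=\bar d^{a,E}$. Then $b^E=(x_b,\lambda_b,0,\tau e)$, where $\|e\|=1$ and $\tau\ge0$ is at most the quantity in parentheses. It suffices to prove $\mathcal E(a,b)\ge-N\tau^2$. If $\tau=0$, then $x_b=x_a$ and $\mathcal E(a,b)=0$. So let $\tau>0$.

For $w\in X^*$ with $\|w\|\le2\varrho$, define $d_w=(f_w,h_w)$ by

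$$f_w=f-\langle\lambda_a,e\rangle\langle w,\cdot-x_a\rangle,\qquad h_w=h+(\langle w,\cdot-x_a\rangle-\tau)e .$$

Put $u_w=x(d_w)-x_a$ and

$$W(w)=f_w(x(d_w))-f(x_a)+\tau\langle\lambda_a,e\rangle .$$

Write $m(\lambda)=\langle\lambda-\lambda_a,e\rangle$. Each multiplier $\lambda$ of $x(d_w)$ gives a quadruple

$$b_w=\big(x(d_w),\ \lambda,\ -m(\lambda)w,\ (\tau-\langle w,u_w\rangle)e\big)\in\Gamma(d),$$

and

$$\mathcal E(a^E,b_w)=W(w),\qquad[a^E,b_w]=-\tau\,m(\lambda).$$

We choose $\varrho\le\varepsilon/4$ and $\varepsilon_1\le\varepsilon$, independently of $a,b$, so that $d$ and all $d_w$ are within $\varepsilon$ of $\bar d$ and $|b_w|<\varepsilon$. The function $W$ is continuous by Lemma 3.1, and $W(0)=\mathcal E(a,b)$.

**Step 2: variation of $W$.** Let $\|w\|\le\varrho$ and $\xi\in X^*$. We claim that, for some multiplier $\lambda$ of $x(d_w)$ and some sequence $s\downarrow0$,

$$W(w+s\xi)\le W(w)+s\,m(\lambda)\langle\xi,u_w\rangle+o(s).\tag{6}$$

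Take multipliers $\lambda_s$ for $d_{w+s\xi}$ and a sequence along which $m(\lambda_s)$ converges. By Lemma 2.7(iv), the limit is $m(\lambda)$ for a multiplier $\lambda$ of $x(d_w)$. The quadruples

$$a'=(x(d_w),\lambda,0,0),\qquad b'=\big(x(d_{w+s\xi}),\ \lambda_s,\ -s\,m(\lambda_s)\xi,\ -s\langle\xi,u_{w+s\xi}\rangle e\big)$$

belong to $\Gamma(d_w)$. Since $u_{w+s\xi}\to u_w$ and $m(\lambda_s)\to m(\lambda)$, we have $[a',b']=o(s)$. By (5), $\|u_{w+s\xi}-u_w\|^2=o(s)$. Lemma 2.7(ii) then gives $\mathcal E(a',b')=[a',b']-\mathcal E(b',a')\le o(s)$. Now (6) follows from

$$W(w+s\xi)-W(w)=\mathcal E(a',b')+s\,m(\lambda)\langle\xi,u_{w+s\xi}\rangle .$$

**Step 3: the variational principle.** Fix $N>4\Theta^3/(\varepsilon\varrho)^2$ and suppose that $W(0)<-N\tau^2$. Apply Ekeland's principle to $F=|W|^{-1/2}$ on the closed set

$$\mathcal O=\{w:\|w\|\le2\varrho,\ W(w)\le W(0)\}.$$

We obtain $w\in\mathcal O$ with $\|w\|\le\varrho$ that minimizes $F+\varrho^{-1}F(0)\|\cdot-w\|$ on $\mathcal O$.

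By Lemma 2.7(ii), $N\tau^2<|W(w)|\le\Theta\|u_w\|^2$, so $\tau\le\varepsilon\|u_w\|/2$. Hence the pair $a^E,b_w$ satisfies (4), and $\tau|m(\lambda)|\ge\varepsilon\|u_w\|^2$ for every multiplier $\lambda$ of $x(d_w)$. These multipliers form a convex set, so $m$ has one sign on it. We can therefore choose one unit $\xi$ such that, for all of them,

$$m(\lambda)\langle\xi,u_w\rangle\le-\frac{\varepsilon\|u_w\|^3}{\tau}\le-\frac{\varepsilon|W(w)|^{3/2}}{\Theta^{3/2}\tau}.$$

Along the sequence in (6), $w+s\xi\in\mathcal O$ for small $s$, and

$$F(w+s\xi)\le F(w)-\frac{\varepsilon s}{2\Theta^{3/2}\tau}+o(s).$$

Thus $\varepsilon/(2\Theta^{3/2}\tau)\le F(0)/\varrho<1/(\varrho\sqrt N\tau)$, contrary to the choice of $N$. ∎

The last estimate says that approximate minimality at one scale, however small, implies growth on a ball of fixed size. It is in the spirit of the potential well theorem of Ioffe and Schwartzman [11].

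**Lemma 3.5.** *There are $\kappa,r_1>0$ such that the following holds for all $d$ near $\bar d$, with $x_0=x(d)$. If $\Phi_d\ge\Phi_d(x_0)-\kappa t^2/32$ on $K\cap B_t(x_0)$ for some $t\in(0,r_1]$, then*

$$\Phi_d(x)\ge\Phi_d(x_0)+\kappa\|x-x_0\|^2\qquad(x\in K\cap B_{r_1}(x_0)).$$

*Proof:* Put $R=\varepsilon/8$, $\alpha=\varepsilon/(80\Theta)$ and $\kappa=\varepsilon\alpha/16$. Restrict $d$ so that $\|d-\bar d\|_\delta\le\varepsilon$ and $\|x_0-\bar x\|\le R$. Write $\Phi=\Phi_d$ and $n(x)=\|x-x_0\|$. Choose $r_1\le R/2$, independently of $d$, with $\Phi\le\Phi(x_0)+\kappa R^2/16$ on $B_{r_1}(x_0)$.

Let $x\in K$ and $0<n(x)\le R$. Some $z\in K\cap B_{\alpha n(x)}(x)$ has $\Phi(z)<\Phi(x)-2\kappa n(x)^2$. Otherwise Ekeland's principle and Lemma 2.7(iii) would give $(z,\lambda,p,0)\in\Gamma(d)$ with $\|z-x\|\le\alpha n(x)/2$ and $\|p\|\le\varepsilon n(x)/4$. Lemma 3.3 would then give $n(z)\le n(x)/4$, which is impossible.

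Since $\Theta\alpha^2=\kappa/5$, this $z$ satisfies

$$\|z-x\|<2\alpha n(x),\qquad\widehat\Phi_x(z)<\Phi(x)-\tfrac95\kappa n(x)^2 .$$

These conditions are convex in $z$ and open in $x$. A partition of unity yields a continuous choice $z=Tx$. With $Tx_0=x_0$, we obtain a continuous map $T:K\cap B_R(x_0)\to K$ such that

$$n(Tx)\le2n(x),\qquad\Phi(Tx)\le\Phi(x)-\kappa n(x)^2.\tag{7}$$

Let $\mathcal W=\{x\in K:n(x)<t/2,\ \Phi(x)<\Phi(x_0)+\kappa t^2/32\}$. For $x\in\mathcal W$, (7) and the hypothesis give $n(x)<t/4$, so $Tx\in\mathcal W$. By (7), orbits in $\mathcal W$ converge to $x_0$. Hence $\Phi\ge\Phi(x_0)$ on $\mathcal W$.

Now start at $x\in K\cap B_{r_1}(x_0)$. If $n(T^jx)\le R/2$ and $\Phi(T^{j+1}x)\ge\Phi(x_0)$, then (7) gives $n(T^jx)\le R/4$, so $n(T^{j+1}x)\le R/2$. Thus exactly one of the following occurs:

- the orbit reaches $\{\Phi<\Phi(x_0)\}$, all earlier points lying in $B_{R/2}(x_0)$;
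- the orbit stays in $B_{R/2}(x_0)\cap\{\Phi\ge\Phi(x_0)\}$, converges to $x_0$, and enters $\mathcal W$.

Both cases define relatively open sets of starting points, and $x_0$ belongs to the second. As $K\cap B_{r_1}(x_0)$ is connected, the second always occurs. So $\Phi(Tx)\ge\Phi(x_0)$, and (7) finishes the proof. ∎

## 4 Characterization of Strong Stability in Banach Spaces.

We distinguish two cases by a metric substitute for LICQ.

**Condition 4.1.** *There is $\nu>0$ such that $\nu\|\Delta\lambda\|\le\|\Delta x\|+\|\Delta p\|+\|\Delta y\|$ for all $a,b\in\Gamma(\bar d)$ with $|a|,|b|\le\nu$.*

**Proposition 4.2.** *Let $\bar x$ be strongly stable. If Condition 4.1 holds, then (SR) holds. If it fails, then (UG) holds.*

*Proof:* Assume Condition 4.1, and put $\sigma=\|\Delta p\|+\|\Delta y\|$. Since $|[a,b]|\le\sigma(\|\Delta x\|+\|\Delta\lambda\|)$, (5) gives $\|\Delta x\|^2=O(\sigma\|\Delta x\|+\sigma^2)$. Hence $\|\Delta x\|+\|\Delta\lambda\|=O(\sigma)$. Strong stability supplies solutions for all small $(p,y)$, so (SR) holds.

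Assume that Condition 4.1 fails. For each small $\nu>0$ take a violating pair $a,b$, and put

$$\mu=\|\lambda_b-\lambda_a\|\in(0,2M),\qquad t=\nu^{1/4}\mu,\qquad d=\bar d[p_a,y_a].$$

Then $x(d)=x_a$. We claim that, as $\nu\to0$,

$$\Phi_d\ge\Phi_d(x_a)-O(\nu^{1/2}t^2)\quad\text{on }K\cap B_t(x_a).\tag{8}$$

Let $x\in K\cap B_t(x_a)$ have $\Phi_d(x)\le\Phi_d(x_a)$. On $K\cap B_{3t}(x_a)$ we have $\Phi_d\ge\Phi_d(x_a)-9\Theta t^2$. Ekeland's principle and Lemma 2.7(iii) give $a'=(x',\lambda',p',y_a)\in\Gamma(\bar d)$ with

$$\|x'-x_a\|\le2t,\qquad\|p'-p_a\|\le9\Theta t,\qquad\mathcal E(a,a')\le\Phi_d(x)-\Phi_d(x_a).$$

The multiplier $\lambda'$ is at distance at least $\mu/2$ from $\lambda_a$ or from $\lambda_b$. Note that $t/\mu=\nu^{1/4}$ and $\nu\mu=\nu^{3/4}t$. Proposition 3.4 therefore bounds $\mathcal E(a,a')$ or $\mathcal E(b,a')$ below by $-O(\nu^{1/2}t^2)$. In the second case we use

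$$\mathcal E(a,a')=\mathcal E(b,a')+\mathcal E(a,b)+\langle p_b-p_a,x'-x_b\rangle+\langle\lambda_b-\lambda_a,y_b-y_a\rangle .$$

The last three terms are at least $-\Theta\nu^2\mu^2$, $-3\nu\mu t$ and $-\nu\mu^2=-\nu^{1/2}t^2$. This proves (8).

Lemma 3.5 now applies to $d$ for small $\nu$. Letting $\nu\to0$, we find that $\bar x$ minimizes $\Phi_{\bar d}$ on $K\cap\operatorname{int}B_{r_1}(\bar x)$. Hence the hypothesis of Lemma 3.5, with $t=r_1/2$, holds for *every* $d$ near $\bar d$.

Finally, let $a,b$ be as in (UG), with $\delta_1$ small. If $\|\Delta y\|\le\delta_1\|\Delta x\|$, choose $E$ with $E\Delta x=-\Delta y$ and $\|E\|\le\delta_1$. For $\bar d^{a,E}$, the point $x_a$ is stationary and $x_b$ is feasible. Lemma 3.5 gives $\mathcal E(a,b)\ge\kappa\|\Delta x\|^2$. If $\|\Delta y\|>\delta_1\|\Delta x\|$, we use Lemma 2.7(ii). In both cases the inequality of (UG) holds with $c=\kappa$ and $r=(\Theta+\kappa)/\delta_1^2$. ∎

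**Theorem 4.3.** *Let $K$ and $Q$ be closed convex subsets of real Banach spaces, let $\bar f,\bar h$ have locally Lipschitz derivatives, and let $\bar x$ be a stationary solution. The following are equivalent.*

(1) *$\bar x$ is strongly stable.*

(2) *Definition 2.2 is satisfied for every sufficiently small $\delta>0$.*

(3) *(SR) holds, or both (R) and (UG) hold.*

*Proof:* (2)⇒(1) is trivial, and (1)⇒(3) follows from Propositions 3.2 and 4.2. We prove (3)⇒(2). Write $d-\bar d=(\varphi,\chi)$, let $\|d-\bar d\|_\delta<\eta$, and put

$$P(x,\lambda)=-\big(D\varphi(x)+D\chi(x)^*\lambda,\ \chi(x)\big).$$

Then $x$ is stationary for $d$ with multiplier $\lambda$ exactly when $(x,\lambda,P(x,\lambda))\in\Gamma(\bar d)$.

**The case (SR).** For $\delta\le\varrho$ and small $\eta$, the map $\Sigma\circ P$ is a contraction of $B_\delta(\bar x)\times B_\varrho(\bar\lambda)$ into itself, as in [22]. Its fixed point is within $O(\eta)$ of $(\bar x,\bar\lambda)$. It remains to exclude multipliers outside $B_\varrho(\bar\lambda)$ when $\delta$ and $\eta$ are small.

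Suppose that $\delta_j\to0$, $\|d_j-\bar d\|_{\delta_j}\to0$, and $x_j\in B_{\delta_j}(\bar x)$ has such a multiplier $\lambda_j$ for $d_j$. Put $v_j=-D_xL(x_j,\lambda_j;d_j)$, $\bar v=-D_xL(\bar x,\bar\lambda)$, and

$$s_j=\frac{\varrho}{2\|\lambda_j-\bar\lambda\|},\qquad(\tilde\lambda_j,\tilde v_j)=(1-s_j)(\bar\lambda,\bar v)+s_j(\lambda_j,v_j).$$

The sequences $s_j\lambda_j$ and $s_jv_j$ are bounded. Therefore

$$D_xL(\bar x,\tilde\lambda_j)+\tilde v_j\to0,\qquad\sup_K\langle\tilde v_j,\cdot-\bar x\rangle\to0,\qquad\sup_Q\langle\tilde\lambda_j,\cdot-\bar q\rangle\to0 .$$

Fact 2.6(ii), applied to $K$ and to $Q$, produces $a_j\in\Gamma(\bar d)$ with $|a_j|\to0$ and $\|\lambda_{a_j}-\bar\lambda\|\to\varrho/2$. This contradicts the continuity of $\Sigma$.

**The case (R) and (UG).** Let $x\in B_\delta(\bar x)$ be stationary for $d$ with multiplier $\lambda$, and let $x'\in B_\delta(\bar x)$ be feasible for $d$. Take $a=(x,\lambda,P(x,\lambda))$ and $b=(x',-\chi(x'))$. Since $\|\lambda\|<M$,

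$$\mathcal E(a,b)=f(x')-f(x)+O(\eta\|x'-x\|^2),\qquad\|\Delta y\|\le\eta\|x'-x\|.$$

For small $\delta$ and $\eta$, (UG) gives

$$f(x')\ge f(x)+\tfrac c2\|x'-x\|^2.\tag{9}$$

This proves uniqueness.

For existence, apply (UG) with $a=(\bar x,\bar\lambda,0,0)$ and $b=(x,\bar h(x)-q)$, $q\in Q$. As $\|\bar\lambda\|<M$, for small $\delta$ we get

$$\Phi_{\bar d}(x)\ge\Phi_{\bar d}(\bar x)+c\|x-\bar x\|^2\qquad(x\in K\cap B_\delta(\bar x)).$$

So any such $x$ with $\Phi_d(x)\le\Phi_d(\bar x)$ satisfies $c\|x-\bar x\|^2\le2(1+M)\eta$, and is interior to the ball if $\eta$ is small.

Ekeland's principle and Lemma 2.7(iii) give points $x_j$ of this kind that are stationary for $d[p_j,0]$, with $p_j\to0$. Applying (9) to these data, we obtain $c\|x_i-x_j\|\le\|p_i-p_j\|$ for large $i,j$. Thus $x_j$ converges. The limit is stationary for $d$ by Lemma 2.7(iv), and lies within $O(\sqrt\eta)$ of $\bar x$. ∎

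**Remark 4.4.** Neither alternative can be omitted. The unconstrained function $-x^2$ satisfies (SR) but not (UG) at $0$.

For the other alternative, take $K=\{x\in\mathbb R^2:x_2\ge|x_1|^{3/2}\}$, $\bar f=x_2+\frac12\|x\|^2$, $\bar h=x_1$ and $Q=\{0\}$. Condition (R) holds at $0$, and (UG) follows from (2). The multiplier for the constraint $x_1=y$ has order $|y|^{1/2}$, so (SR) fails, although the LICQ condition of [17] holds.

## 5 An Algebraic Criterion in Hilbert Spaces.

From now on $X$ is a Hilbert space, $Y=\mathbb R^\ell$, $Q=\{0\}$, and $\bar d$ is $C^2$. Let $\Lambda$ be the multiplier set of $\bar x$. For each $\lambda\in\Lambda$ we may choose an equivalent inner product. Gradients, adjoints and the projector $\rho$ onto $K$ refer to that choice. Put

$$\bar z=\bar x-\nabla_xL(\bar x,\lambda),\qquad S=I-\nabla_x^2L(\bar x,\lambda),$$

$$\psi_0(z,\mu)=\big(z-\bar z-S(\rho(z)-\bar x)+A^*\mu,\ A(\rho(z)-\bar x)\big).$$

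For $z\in X$, let $g_z(u)=\frac12\|u\|^2-\langle z-\rho(z),u\rangle$ if $\rho(z)+u\in K$, and $g_z(u)=\infty$ otherwise. Then $g_z\ge\frac12\|\cdot\|^2$, and its convex conjugate $\phi_z$ satisfies

$$\phi_z(0)=0,\qquad\nabla\phi_z(w)=\rho(z+w)-\rho(z).\tag{10}$$

**Lemma 5.1.** (i) *(SR) holds with $\bar\lambda=\lambda$ if and only if $\psi_0$ is a bi-Lipschitz homeomorphism between neighborhoods of $(\bar z,0)$ and $0$.*

(ii) *Under (R), (UG) holds if and only if for each $\lambda\in\Lambda$ there are $\theta\in(0,1)$ and $r>0$ such that, for $z$ near $\bar z$ and small $u$,*

$$\langle u,Su\rangle\le\theta\big(2g_z(u)+r\|Au\|^2\big).\tag{11}$$

*Proof:* (i): Strong regularity is unchanged by linearization ([22], [6, Section 5F]). With $x=\rho(z)$ and multiplier $\lambda+\mu$, the linearized system is $\psi_0(z,\mu)=(p,y)$.

(ii): By Lemma 2.7, every sequence in $\Gamma(\bar d)$ with $|a|\to0$ has a subsequence with $\lambda_a\to\lambda\in\Lambda$. Then $z=x_a+p_a-\nabla_xL(x_a,\lambda_a)\to\bar z$ and $\rho(z)=x_a$. Conversely, every $z$ near $\bar z$ arises in this way with $\lambda_a=\lambda$. For $u=\Delta x\to0$,

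$$2\mathcal E(a,b)=2g_z(u)-\langle u,Su\rangle+o(\|u\|^2),\qquad\Delta y=Au+o(\|u\|).$$

So (UG) means that, for each $\lambda$ and some $r,c>0$,

$$2g_z(u)+r\|Au\|^2-\langle u,Su\rangle\ge c\|u\|^2$$

locally. This is equivalent to (11), because $\langle u,Su\rangle\le\|S\|\|u\|^2$ and $\|u\|^2\le2g_z(u)$. ∎

Semismoothness will be replaced by a standard consequence of Reshetnyak's theorem; compare [15, Lemma 12].

**Lemma 5.2.** *Let $O,V\subset\mathbb R^k$ be open balls, and let $G:\operatorname{cl}O\to\mathbb R^k$ be Lipschitz with $V\cap G(\partial O)=\emptyset$. Suppose that $\deg(G,O,V)=s\in\{1,-1\}$, and that $\operatorname{sgn}\det DG=s$ and $\|(DG)^{-1}\|\le\beta$ almost everywhere. Then each point of $V$ has exactly one preimage, and the inverse is $\beta$-Lipschitz on $V$.*

*Proof:* The case $k=1$ is elementary. Otherwise we may assume $s=1$, so that $G$ is quasiregular and nonconstant. It is then open and discrete, with positive local degree at every point [20, Section I.4]. The local degrees over a point of $V$ sum to one, so the preimage is unique.

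The inverse is quasiconformal, hence in $W^{1,k}_{\rm loc}(V)$ [20, Section II.6]. Since $G$ maps null sets to null sets, the derivative of the inverse has norm at most $\beta$ almost everywhere. ∎

**Condition 5.3 (Legendre condition).** *For each $\lambda\in\Lambda$, the Hessian of $L(\cdot,\lambda)$ at $\bar x$ is the sum of a coercive and a compact self-adjoint operator.*

This is automatic in finite dimensions. Approximating the compact part by one of finite rank, we find $B:X\to\mathbb R^m$ such that

$$D_x^2L(\bar x,\lambda)(u,u')+\langle Bu,Bu'\rangle$$

is an equivalent inner product. We adopt it, so that $S=B^*B$. For $\zeta=(\xi,\eta)\in\mathbb R^m\times\mathbb R^\ell$, put

$$Ju=(Bu,Au),\qquad\Pi\zeta=(\xi,0),\qquad G_z(\zeta)=J\big(\rho(z+J^*\zeta)-\bar x\big)-\Pi\zeta .$$

Let $\mathcal M_\lambda$ be the set of limits of $DG_{z_j}(0)$, over sequences $z_j\to\bar z$ for which these derivatives exist. It takes the place of the B-subderivative.

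Since $DG_z(\zeta)=DG_{z+J^*\zeta}(0)$, Rademacher's theorem shows that $\mathcal M_\lambda$ is nonempty. It is compact, and $DG_z(\zeta)$ approaches it as $(z,\zeta)\to(\bar z,0)$. By (10), each $Z\in\mathcal M_\lambda$ is symmetric with $Z+\Pi\succeq0$, so it has at most $m$ negative eigenvalues.

**Theorem 5.4.** *Under Condition 5.3, $\bar x$ is strongly stable if and only if at least one of the following holds.*

(a) *For some $\lambda\in\Lambda$, the origin is an isolated zero of $G_{\bar z}$, and $\operatorname{sgn}\det Z=\deg(0;G_{\bar z})\neq0$ for all $Z\in\mathcal M_\lambda$.*

(b) *(R) holds, and for every $\lambda\in\Lambda$ each $Z\in\mathcal M_\lambda$ has exactly $m$ negative eigenvalues.*

*More precisely, (a) is equivalent to (SR), and (b) to (R) together with (UG).*

*Proof:* By Theorem 4.3, it suffices to prove the last sentence.

(a): The Lipschitz substitutions

$$(z',\mu)=(\bar z+p+J^*\zeta,\,-\eta),\qquad\zeta=\big(B(\rho(z')-\bar x)-b,\,-\mu\big)$$

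are inverse bijections between the solutions of $G_{\bar z+p}(\zeta)=(b,y)$ and those of $\psi_0(z',\mu)=(p-B^*b,y)$. Also, $G_z$ is Lipschitz in $z$. Hence (SR) holds at $\lambda$ exactly when the maps $G_z$, for $z$ near $\bar z$, have uniformly Lipschitz inverses relative to fixed neighborhoods of $0$.

In that case the matrices $DG_z(0)$ have uniformly bounded inverses. The sign of each determinant is the local degree of $G_z$, which equals that of $G_{\bar z}$ by homotopy. Passing to limits gives (a).

Conversely, assume (a). By compactness of $\mathcal M_\lambda$ and homotopy invariance, Lemma 5.2 applies to all $G_z$ with $z$ near $\bar z$, with the same $O,V,\beta$.

(b): Put $\Psi_z(\zeta)=\phi_z(J^*\zeta)+\|\eta\|^2/(2r)$. Fenchel duality gives

$$\gamma_z(\xi):=\sup_u\big\{\langle\xi,Bu\rangle-g_z(u)-\tfrac r2\|Au\|^2\big\}=\min_\eta\Psi_z(\xi,\eta).$$

The supremum is attained with $\|u\|\le2\|B^*\xi\|$. Therefore (11) is equivalent to

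$$\gamma_z(\xi)\le\tfrac\theta2\|\xi\|^2\quad\text{for $z$ near $\bar z$ and small $\xi$};\tag{12}$$

to recover (11), take $\xi=Bu/\theta$.

The lower right $\ell\times\ell$ block of $Z+(I-\Pi)/r$ is positive definite. Let $\mathcal S_r(Z)$ be its Schur complement. By compactness, all $Z\in\mathcal M_\lambda$ have $m$ negative eigenvalues if and only if, for some $r$, all $\mathcal S_r(Z)$ are negative definite.

If $Z=DG_z(0)$ exists, then

$$\gamma_z(\xi)=\tfrac12\langle\xi,(\mathcal S_r(Z)+I)\xi\rangle+o(\|\xi\|^2).$$

So (12) implies $\mathcal S_r\preceq(\theta-1)I$ on $\mathcal M_\lambda$.

Conversely, let $\mathcal S_r$ be negative definite on $\mathcal M_\lambda$. Then $0\preceq\mathcal S_r(DG_z(\zeta))+I\preceq\theta I$ near $(\bar z,0)$, for some $\theta\in(0,1)$. Since $\Psi_z$ is strongly convex in $\eta$, the change of variables

$$\zeta\mapsto(\xi,\eta')=(\xi,\nabla_\eta\Psi_z(\zeta))$$

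is bi-Lipschitz, uniformly in $z$, and fixes $0$. In the new variables, $\nabla_\xi\Psi_z$ has $\xi$-derivative $\mathcal S_r(DG_z)+I$ almost everywhere. It is thus $\theta$-Lipschitz in $\xi$ near $0$ for almost every small $\eta'$, and by continuity for $\eta'=0$. There it equals $\nabla\gamma_z$, which gives (12). Lemma 5.1(ii) completes the proof. ∎

**Corollary 5.5.** (i) *Assume Condition 5.3. Suppose that, for some $\lambda\in\Lambda$, all $Z\in\mathcal M_\lambda$ have nonsingular lower right $\ell\times\ell$ block. Then strong stability, (SR) and (a) are equivalent.*

(ii) *Theorem 4.6(i) of [17] holds without the semismoothness assumption.*

*Proof:* (i): The map $\eta\mapsto A\rho(z+A^*\eta)$ is strongly monotone near $0$, uniformly for $z$ near $\bar z$. Let $a,b\in\Gamma(\bar d)$ have small $|a|,|b|$ and multipliers near $\lambda$. The points associated with them in the proof of Lemma 5.1 satisfy

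$$z_b=z_a-A^*\Delta\lambda+O(\|\Delta x\|+\|\Delta p\|)+o(\|\Delta\lambda\|).$$

Applying $A\rho$ gives $\|\Delta\lambda\|=O(\|\Delta x\|+\|\Delta p\|)$. In particular, the convex set $\Lambda$ equals $\{\lambda\}$. If $\bar x$ is strongly stable, then (R) holds, so $\lambda_a\to\lambda$ as $|a|\to0$. Thus Condition 4.1 holds, and Proposition 4.2 gives (SR). Theorem 5.4 gives the rest.

(ii): Use the Euclidean inner product, and let $C\in\partial_B\rho(\bar z)$. The regular boundary condition says that $\ker C\subset\operatorname{span}N_K(\bar x)$. Together with LICQ, it makes $ACA^*$ positive definite. The argument of (i) shows that strong stability is equivalent to (SR), that is, to Lipschitz invertibility of the normal map $\psi$ of [17]. The degree argument for (a), applied to $\psi$ itself, gives the other two equivalent statements. ∎

## 6 Pointwise Constraints in $L^2$.

For classical programs, coherent orientation is equivalent to nonsingularity of Clarke's generalized Jacobian [12]. We now obtain a test of this kind for arbitrary convex sets, provided they are imposed pointwise over a nonatomic measure.

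Let $\mathcal T$ be a complete finite nonatomic measure space, and let $X=L^2(\mathcal T;\mathbb R^k)$ with its usual inner product. Let

$$K=\{x\in X:x(t)\in U(t)\text{ a.e.}\},$$

where $U$ is measurable with nonempty closed convex values. We assume that $S=I-\nabla_x^2L(\bar x,\lambda)$ is compact for every $\lambda\in\Lambda$. This holds, for example, if $\bar f-\frac12\|\cdot\|^2$ and $\bar h$ are $C^2$ functions of a compact linear image of $x$, as in many control problems.

Let $\rho_t$ be the projector onto $U(t)$, and $\partial\rho_t$ its Clarke Jacobian. Let $\mathcal D_\lambda$ be the set of operators of multiplication by measurable selections of $\partial\rho_t(\bar z(t))$. These operators satisfy $0\preceq C\preceq I$, and $\mathcal D_\lambda$ is convex and compact in the weak operator topology.

Call $z\in X$ *smooth* if $\rho_t$ is differentiable at $z(t)$ almost everywhere. By dominated convergence, $\rho$ then has a Gâteaux derivative $\rho'(z)$. The set of $(t,\xi)$ where $D\rho_t(\xi)$ exists and the derivative on it are jointly measurable, so the selection theorems of [3, Chapter III] apply.

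**Lemma 6.1.** (i) *If $z_j\to\bar z$, $w_j\to w$ and $\tau_j\downarrow0$, then every weak subsequential limit of $(\rho(z_j+\tau_jw_j)-\rho(z_j))/\tau_j$ equals $Cw$ for some $C\in\mathcal D_\lambda$.*

(ii) *For $C\in\mathcal D_\lambda$, $w\in X$ and $\alpha>0$, the vector $Cw$ lies in the weak closure of*

$$\{\rho'(z)w:\ z\text{ smooth},\ \|z-\bar z\|_{L^\infty}\le\alpha\}.$$

*Proof:* (i): We may assume that $z_j$ and $w_j$ converge almost everywhere. By the mean value theorem and upper semicontinuity [4, Section 2.6], the quotients at almost every $t$ approach the compact convex set $\partial\rho_t(\bar z(t))w(t)$. By Mazur's lemma, the weak limit takes its values in these sets. A measurable selection gives $C$.

(ii): The displayed set is closed under patching along measurable subsets of $\mathcal T$. By Lyapunov's convexity theorem, its weak closure is convex.

Let $v\in X$ and $\beta>0$. By the definition of $\partial\rho_t$, for almost every $t$ there is a differentiability point $z(t)$ within $\alpha$ of $\bar z(t)$ with

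$$\langle v(t),D\rho_t(z(t))w(t)\rangle\ge\langle v(t),C(t)w(t)\rangle-\beta .$$

We can choose $z$ measurable. Integration shows that no $v$ strictly separates $Cw$ from the weak closure. ∎

**Theorem 6.2.** *In the setting of this section, $\bar x$ is strongly stable if and only if at least one of the following holds.*

(a) *For some $\lambda\in\Lambda$ and all $C\in\mathcal D_\lambda$, the operator*

$$\mathcal A(C)=\begin{pmatrix}\nabla_x^2L(\bar x,\lambda)\,C+I-C&A^*\\AC&0\end{pmatrix}$$

*is injective.*

(b) *(R) holds, and for all $\lambda\in\Lambda$ and $C\in\mathcal D_\lambda$,*

$$\langle C^{1/2}w,SC^{1/2}w\rangle<\|w\|^2\quad\text{whenever }w\ne0,\ AC^{1/2}w=0 .$$

*More precisely, (a) is equivalent to (SR), and (b) to (R) together with (UG).*

*Proof:* (a): Note that $\mathcal A(C)(w,\mu)=(w-SCw+A^*\mu,\ ACw)$. Under (SR), Lemma 5.1 gives $\|\mathcal A(\rho'(z))(w,\mu)\|\ge c\|(w,\mu)\|$ for smooth $z$ near $\bar z$, with $c>0$. Since $S$ and $A$ are compact, Lemma 6.1(ii) extends this bound to all $C\in\mathcal D_\lambda$.

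Conversely, assume (a), and suppose that $\psi_0$ has no lower Lipschitz bound near $(\bar z,0)$. Then there are $z_j\to\bar z$, $\tau_j\downarrow0$ and unit vectors $(w_j,\mu_j)$ such that the quotients $u_j$ of Lemma 6.1(i) satisfy

$$w_j-Su_j+A^*\mu_j\to0,\qquad Au_j\to0 .$$

Along a subsequence, $u_j\rightharpoonup u$ and $\mu_j\to\mu$. Compactness of $S$ gives $w_j\to w$ in norm. So $u=Cw$ for some $C\in\mathcal D_\lambda$, and $(w,\mu)$ is a unit vector in $\ker\mathcal A(C)$, a contradiction.

Thus $\psi_0$ is locally bi-Lipschitz. It is a compact perturbation of the identity, so it is locally open by Schauder's invariance of domain theorem [5]. Hence (SR) holds.

(b): Assume (11). For smooth $z$ near $\bar z$, insert $u=\rho(z+\tau v)-\rho(z)$. By (10), $g_z(u)=\tau\langle v,u\rangle-\phi_z(\tau v)$. Dividing by $\tau^2$ and letting $\tau\downarrow0$, we get

$$\langle Cv,SCv\rangle\le\theta\big(\langle v,Cv\rangle+r\|ACv\|^2\big)$$

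for $C=\rho'(z)$. By Lemma 6.1(ii), it holds for all $C\in\mathcal D_\lambda$. In terms of $w=C^{1/2}v$, it reads

$$\langle C^{1/2}w,SC^{1/2}w\rangle\le\theta\big(\|w\|^2+r\|AC^{1/2}w\|^2\big).$$

This extends to the closure of the range of $C^{1/2}$ by continuity, and to all $w$ by orthogonal projection. The inequality in (b) follows.

Conversely, suppose that (11) fails at $\lambda$ for all $\theta,r$. Taking $\theta=1-1/j$ and $r=j$, we obtain violating points $z_j\to\bar z$ and $u_j\to0$. Put $\tau_j=\|u_j\|$, and assume $u_j/\tau_j\rightharpoonup u$. Then

$$Au=0,\qquad\langle u,Su\rangle\ge\limsup_j 2g_{z_j}(u_j)/\tau_j^2\ge1 .$$

For each $v\in X$, (10), Lemma 6.1(i) and Fatou's lemma give

$$\limsup_j2\phi_{z_j}(\tau_jv)/\tau_j^2\le\max_{C\in\mathcal D_\lambda}\langle v,Cv\rangle .$$

Fenchel's inequality now yields

$$\min_{C\in\mathcal D_\lambda}\big(2\langle v,u\rangle-\langle v,Cv\rangle\big)\le\langle u,Su\rangle .$$

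The expression is concave in $v$ and affine in $C$. By the minimax theorem, a single $C$ satisfies the inequality for all $v$. Scaling $v$ gives $\langle v,u\rangle^2\le\langle u,Su\rangle\|C^{1/2}v\|^2$. By the Riesz theorem, $u=C^{1/2}w$ with $\|w\|^2\le\langle u,Su\rangle$. Since $u\ne0$, (b) fails.

Lemma 5.1(ii) and Theorem 4.3 complete the proof. ∎

**Remark 6.3.** Nonatomicity cannot be dropped. Let $X=\mathbb C\times\mathbb R$, $\ell=0$, and let $K$ be the epigraph of

$$g(\xi)=|\xi|^2+\tfrac12\operatorname{Re}(|\xi|^{i\epsilon}\xi^2),$$

which is convex for small $\epsilon>0$. Take $\bar f(\xi,s)=s+\frac a2|\xi|^2$ and $\bar x=0$, so that $\bar z=(0,-1)$.

At the points $(\xi+\nabla g(\xi),g(\xi)-1)$ with $0\ne\xi\to0$, we have $D\rho=\operatorname{diag}((I+\nabla^2g(\xi))^{-1},0)+o(1)$. Also $g(\sigma\xi)=|\sigma|^2g(\xi)$ for $\sigma=e^{t(1-i\epsilon/2)}$, so every rotation of $\nabla^2g(1)$ occurs arbitrarily near $0$. Averaging over rotations gives

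$$C=\operatorname{diag}(c,c,0)\in\partial\rho(\bar z),\qquad c=\tfrac12\operatorname{tr}(I+\nabla^2g(1))^{-1}=\tfrac38+O(\epsilon).$$

For $a=1-1/c$, the matrix $\mathcal A(C)$ is singular.

Nevertheless (SR) holds. The perturbed stationarity condition is $(1-p_2)\nabla g(\xi)+a\xi=p_1$, with $s=g(\xi)$. Its left side differs from $\xi/3+|\xi|^{-i\epsilon}\bar\xi$ by a map with Lipschitz constant $O(\epsilon+|p_2|)$. For $|\xi|\ge|\xi'|>0$ we have $\big||\xi|^{-i\epsilon}-|\xi'|^{-i\epsilon}\big|\,|\xi'|\le\epsilon|\xi-\xi'|$. The left side therefore has lower Lipschitz bound $\frac23-O(\epsilon+|p_2|)$, and invariance of domain gives (SR).

## 7 Conclusions.

In arbitrary Banach spaces, with closed convex constraint sets and data having locally Lipschitz derivatives, a stationary solution is strongly stable exactly when it is strongly regular or satisfies Robinson's condition and uniform growth. In particular, a strongly stable solution that is not a local minimizer is always strongly regular.

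For $C^2$ programs in Hilbert space with finitely many equalities and Legendre Hessians, we expressed the criterion through Robinson's condition, finite matrices and one Brouwer degree. For pointwise constraints in a nonatomic $L^2$ space, with Hessians of the form identity plus compact, the signs and the degree drop out.

We have given no matrix test without the Legendre condition, and we have not treated the directional derivative statements of [17, Theorem 4.6(ii)].
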